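# Securitization under Arbitrary Amortization: A Quasi-Polynomial Approximation Scheme for Schedules of Polynomial Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an asset-backed securitization (ABS) a bank covers a long term loan with assets that it hands over at different dates. Their total outstanding principal may never exceed that of the loan. Mansini and Pferschy gave 1/2-approximation algorithms for this selection problem when principal installments are constant and profit is measured by the covered area.

We allow every asset an arbitrary nonincreasing schedule and an arbitrary nonnegative profit for each date, and we allow an arbitrary loan profile. For every fixed $\varepsilon>0$ we compute a feasible $(1-\varepsilon)$-approximate selection in time $L^{O(\log^7(m+T+R))}$. Here $L$ is the input length, $m$ the number of assets, $T+1$ the number of dates, and $R$ the largest factor by which the principal of one asset falls while it remains positive. The time is quasi-polynomial whenever $R$ is polynomially bounded. This includes every mixture of Italian, French and bullet contracts with polynomially many installments.

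Both limitations are necessary under the following assumptions. For unrestricted $R$, every constant ratio is NP-hard. For polynomially bounded $R$, no constant ratio is possible in polynomial time unless the Parameterized Inapproximability Hypothesis fails.

**Keywords:** asset-backed securitization, approximation scheme, incremental knapsack problem, unsplittable flow

## 1. Introducing ABS with general amortization rules

A bank that holds lease or mortgage contracts can refinance them by selling them to a vehicle which issues notes. The proceeds reach the bank as a long term loan. The contracts, called *assets*, are handed over at a sequence of settlement dates and cannot be taken back. Each is paid down according to its own schedule. At no time may the outstanding principals of the transferred assets add up to more than that of the loan. The bank has to decide which assets to transfer, and when.

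Mansini and Speranza [16] treated the selection at a single date under *French amortization* (constant total installments). This is a multidimensional knapsack problem with one constraint per reimbursement date. The multidimensional knapsack problem has a polynomial-time approximation scheme for a fixed number of constraints [8], but is hard to approximate in general [5].

Mansini and Pferschy [14] introduced the model with many settlement dates that is studied here. Their model makes sense for every amortization rule. Their analysis needs *Italian amortization* (constant principal installments) and the objective of covering the largest area of the loan. In that case the LP-relaxation has a greedy solution, which leads to two 1/2-approximation algorithms. They also proposed fitting the loan profile to the assets, and later studied two settlement dates [15]. For general schedules we know of no published constant guarantee.

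Two well-studied problems are the special cases in which an asset keeps a constant weight as long as it is present. The first is the *incremental knapsack problem* [1, 6]. For its generalized version, with arbitrary date-dependent profits, Faenza, Segev and Zhang [7] gave a polynomial $(1/2-\varepsilon)$-approximation and a quasi-polynomial approximation scheme. The second is *unsplittable flow on a path*, where each item has a prescribed time interval. It has quasi-polynomial schemes [2, 3] and a polynomial one [9].

The general model adds two difficulties. First, all assets may have different shapes, so they cannot be grouped into a few classes of interchangeable items. Second, an asset may compete for capacity at distant dates, with very different weights, and still be used only once. A choice among arbitrary time intervals already makes interval packing APX-hard [17].

We show that both difficulties can be overcome using only the fact that debts do not grow. Our main result (Theorem 9) is a deterministic $(1-\varepsilon)$-approximation for the general model that violates no constraint. Its running time is quasi-polynomial if the positive principals of each single asset lie within a polynomial, or even quasi-polynomial, factor of each other. Sizes of different assets, profits and loan profile are unrestricted. The existence of the quasi-polynomial schemes in [3, 7] is the case where this factor equals 1. If the positive principals of all assets together lie in such a range, the loan profile can be optimized along with the selection (Theorem 6 and Corollary 7).

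The algorithm halves the time horizon recursively. The new ingredient is a price function that divides the possible transfer dates of every asset between the two halves. Both halves may then use the same asset. The prices ensure that little profit is counted twice, and also that the load which the first half places on the second has a short description.

The other ingredients are known. Halving the horizon and bounding the crossing load by a step function is due to Bansal et al. [2]. We also use the shifting technique [12] and the rounding argument of Frieze and Clarke [8]. Separating size classes by gaps, and giving up a few items to make room for all much smaller ones, follows [3, 7, 10].

Section 2 states the model and Section 3 develops the algorithms. Section 4 shows that the condition on the range cannot be dropped, and that quasi-polynomial time cannot be replaced by polynomial time. Each of these statements rests on a complexity assumption given there.

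## 2. Formal problem definition

Let $S=\{1,\dots,m\}$ be the set of assets and $\mathcal T=\{0,\dots,T\}$ the set of dates. Asset $i$ has outstanding principals
$$C_{i0}\ge C_{i1}\ge\dots\ge C_{iT}\ge0,\qquad C_{i0}>0,$$
and yields profit $p_{is}\ge0$ if it is transferred at date $s$. The outstanding principal of the loan is $B_t\ge0$. All data are rational. The model of [14] is

$$\text{(ABS)}\qquad \max\ \sum_{i\in S}\sum_{s\in\mathcal T}p_{is}x_{is}\tag{1}$$
$$\sum_{s\in\mathcal T}x_{is}\le1\qquad\forall\, i\in S\tag{2}$$
$$\sum_{i\in S}C_{it}\sum_{s\le t}x_{is}\le B_t\qquad\forall\, t\in\mathcal T\tag{3}$$
$$x_{is}\in\{0,1\}\qquad i\in S,\ s\in\mathcal T.\tag{4}$$

The *area objective* is the case $p_{is}=\sum_{t\ge s}C_{it}$. General profits also express interest margins and discounting. A date at which an asset is unavailable, or at which no settlement takes place, gets profit zero.

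A pair $o=(i,s)$ is called an *option*, and it *starts* at $s$. We put $p(o)=p_{is}$, and $f_o(t)=C_{it}$ for $t\ge s$ and $f_o(t)=0$ for $t<s$. A *selection* $X$ is a set of options of distinct assets. Its *load* is $\ell_X(t)=\sum_{o\in X}f_o(t)$. For a function $w$ on options we write $w(X)=\sum_{o\in X}w(o)$. The options of $X$ that start in a set $U$ of dates form $X[U]$.

We measure the spread of the principals by
$$R=\max\Big\{\frac{C_{i0}}{C_{it}}: C_{it}>0\Big\},\qquad W=\frac{\sum_{i\in S}C_{i0}}{\min\{C_{it}:C_{it}>0\}}.$$
The *range* $R$ compares each asset only with itself, whereas $W$ compares different assets. The length of the binary input is $L$.

**Observation 1.** *If every asset is repaid by at most $n$ nondecreasing principal installments, then $R\le n$.*

Indeed, a positive outstanding principal includes the last installment, which is at least $C_{i0}/n$. This covers Italian amortization, French amortization with individual interest rates, and bullet contracts, which are repaid in one sum.

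We may assume that
$$p_{i0}\ge p_{i1}\ge\dots\ge p_{iT}\qquad\forall\, i\in S.\tag{5}$$
To obtain this, replace $p_{is}$ by $\max_{t\ge s}p_{it}$. The new profit is realized by postponing the transfer, which increases no load.

We will need a version of the problem in which the capacities are chosen as well. A *plan graph* is a directed graph with node layers $V_0,\dots,V_{T+1}$, a source in $V_0$ and a sink in $V_{T+1}$. Each arc $e$ leads from some $V_t$ to $V_{t+1}$. It carries a capacity $B(e)\ge0$, possibly infinite, and a rational reward $r(e)$ of either sign. Parallel arcs are allowed.

A *plan* is a path $\pi=(e_0,\dots,e_T)$ from the source to the sink, and $r(\pi)$ is its total reward. A pair $(X,\pi)$ is feasible if $\ell_X(t)\le B(e_t)$ for all $t$. Its *value* is $p(X)+r(\pi)$. Maximizing this value is problem (ABS-P). Problem (ABS) is the case of a single path without rewards.

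## 3. Approximation schemes for (ABS)

Throughout this section $\kappa=1/\varepsilon$ is a fixed integer with $\kappa\ge6$. Constants in $O(\cdot)$ may depend on it. Sections 3.1 to 3.3 treat (ABS-P), with a running time that depends on $W$. Section 3.4 uses that result to replace $W$ by $R$ for (ABS).

### 3.1. Preprocessing and side constraints

Scale principals and capacities so that the smallest positive $C_{it}$ is 1. Every positive load then lies in $[1,W]$. Fix a feasible pair $(X^*,\pi^*)$ with $p(X^*)>0$, against which the algorithm will be compared.

First we guess, by trying all possibilities, the largest profit $\hat p$ of an option in $X^*$. We replace $p_{is}$ by $\lfloor\kappa m\min\{p_{is},\hat p\}/\hat p\rfloor$ and multiply the rewards by $\kappa m/\hat p$. In the original units no profit has increased, and $X^*$ has lost at most $\varepsilon\hat p\le\varepsilon p(X^*)$. Profits are now integers in $[0,\kappa m]$, and (5) still holds.

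Next we create gaps among the ratios of profit to principal. Let $Q=\kappa^\kappa$. For $\sigma\in\{0,\dots,\kappa-1\}$ define the set of *prices*
$$\mathcal Y=\{\kappa^\sigma Q^j:j\in\mathbb Z\}.$$
An option $(i,s)$ is *admissible* if, for all $y\in\mathcal Y$,
$$p_{is}>yC_{is}\quad\Longrightarrow\quad p_{is}>\kappa yC_{is}.\tag{6}$$
Each option violates (6) for at most one $\sigma$. Hence for some $\sigma$, which we also guess, the inadmissible options carry at most an $\varepsilon$-fraction of the profit of $X^*$. Only admissible options will be selected.

We use the parameters
$$\Lambda=1+\lceil\log_2(m+T+W)\rceil,\qquad\delta=\frac{\varepsilon}{\Lambda},\qquad\gamma=\frac{\delta}{\Lambda},\qquad M=\frac{Q}{\gamma},$$
$$D=1+\Lambda\Big(1+\frac{2M}{\delta}\Big),\qquad\bar\beta=\max\Big\{\kappa m^2,\ \frac{4m(M+2)}{\delta}\Big\}.$$
Thus $D=O(\Lambda^4)$, and $\bar\beta$ is polynomial in $L$.

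For an interval $J$ of dates and a *unit* $\tau>0$ define the integer weights
$$w_{J,\tau}(o)=\Big\lceil\frac1\tau\max_{t\in J}f_o(t)\Big\rceil.$$
Every selection $X$ satisfies
$$\ell_X(t)\le\tau\,w_{J,\tau}(X)\qquad\forall\, t\in J.\tag{7}$$
So one knapsack constraint bounds the load on all of $J$. The next lemma says when a few such constraints are nearly exact. We write $\operatorname{var}_I(Y)$ for the sum of $|f_o(t+1)-f_o(t)|$ over all $o\in Y$ and all $t$ with $t,t+1\in I$.

**Lemma 2.** *Let $Y$ be a selection and $I$ an interval with $\lambda:=\min_{t\in I}\ell_Y(t)>0$ and $\operatorname{var}_I(Y)\le M\lambda$. Then there are a power of two $\tau\in(\delta/(4m),W]$ and a partition of $I$ into at most $1+2M/\delta$ intervals $J$ such that*
$$\tau\,w_{J,\tau}(Y)\le(1+\delta)\,\ell_Y(t)\quad\forall\, t\in J,\qquad w_{J,\tau}(Y)\le\bar\beta.$$

**Proof:** Choose $\tau$ with $\delta\lambda/(4m)<\tau\le\delta\lambda/(2m)$. Going from left to right, make each interval $J$ as long as possible subject to $\operatorname{var}_J(Y)\le\delta\lambda/2$. Every interval but the last, together with the step to the following date, uses up more than $\delta\lambda/2$ of the variation. This bounds the number of intervals.

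For $t\in J$ we have
$$\tau\,w_{J,\tau}(Y)\le\ell_Y(t)+\operatorname{var}_J(Y)+m\tau\le\ell_Y(t)+\delta\lambda.$$
The first inequality of the lemma follows from $\lambda\le\ell_Y(t)$. The second follows from $\ell_Y(t)\le(1+M)\lambda$ and the lower bound on $\tau$. □

The factor $1+\delta$ is removed by the argument of [8]. A nearly identical statement is Lemma 3.1 in [4].

**Lemma 3.** *Let $Y$ be a selection whose options have profit at most $\bar p$, and let at most $D$ nonnegative weight functions be given. Then some $Y'\subseteq Y$ satisfies $w(Y')\le w(Y)/(1+\delta)$ for each of these functions $w$, and $p(Y')\ge(1-\delta)p(Y)-D\bar p$.*

**Proof:** Maximize the profit over $x\in[0,1]^Y$ subject to the required weight bounds. The vector with all entries $1/(1+\delta)$ is feasible. An optimal vertex has at most $D$ fractional entries, and we round them down. □

### 3.2. Dividing the options by prices

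Let $U'$ be an interval of dates. It will be the second half of the current horizon. A *price function* is a nondecreasing map $y:U'\to\mathcal Y\cup\{\infty\}$. Its *phases* are the maximal intervals on which it is constant. With the convention $\infty\cdot0=0$, the *cut date* of asset $i$ is
$$c_i=\min\{t\in U':p_{it}\le y_tC_{it}\},$$
and $c_i=\infty$ if there is no such date. All dates of $U'$ count in this minimum, whether or not $(i,t)$ is admissible.

An option $(i,s)$ is *early* if $s<c_i$, and *late* otherwise. Every option that starts before $U'$ is early. An early option may also start in $U'$ or after it.

For an early option $o=(i,s)$ put $w_0(o)=p_{ic_i}$, and $w_0(o)=0$ if $c_i=\infty$. By (5), $w_0(o)$ bounds the profit of every late option of the same asset. It therefore bounds the loss if the asset turns out to be used twice.

**Lemma 4.** *Let $Y$ be a selection of admissible options with positive profits, and let $P\ge p(Y)$. There is a price function on $U'$ with at most $\Lambda$ finite values, all in $(\gamma P/(QW),\gamma P]$, such that the set $Y_1$ of early options of $Y$ has the following properties.*

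1. *On every phase of finite price, $Y_1$ satisfies the hypothesis of Lemma 2. On the phase of infinite price its load is zero.*
2. $w_0(Y_1)\le\delta P+\varepsilon\,p(Y_1[U'])$.

**Proof:** We define the prices from left to right. Whether $(i,s)$ is early depends only on the prices up to date $s$. So once the prices before $t\in U'$ are fixed, we know the inherited load
$$\eta(t)=\sum_{(i,s)\in Y_1,\ s<t}C_{it}.$$
Let $\bar\eta(t)$ be the minimum of $\eta(t')$ over all $t'\in U'$ with $t'\le t$. If $\bar\eta(t)=0$, put $y_t=\infty$. Otherwise $Y\ne\emptyset$, so $P\ge1$, and we let $y_t$ be the largest $y\in\mathcal Y$ with $y\,\bar\eta(t)\le\gamma P$.

This function is nondecreasing. Positive values of $\bar\eta$ lie in $[1,W]$, so the finite prices lie in the stated interval. Consecutive prices differ by the factor $Q$, so there are at most $\Lambda$ of them.

Consider a phase $[a,b]$ of finite price $y$. We have $\bar\eta(a)=\eta(a)$, because $a$ is the first date of $U'$ or the price rises at $a$. Together with the maximality of $y$ this gives
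$$\eta(a)\le\frac{\gamma P}{y},\qquad\ell_{Y_1}(t)\ge\bar\eta(t)>\frac{\gamma P}{Qy}=\frac{P}{My}\quad\forall\, t\in[a,b].\tag{8}$$
If $(i,s)\in Y_1$ starts in $[a,b]$, then $s<c_i$ implies $p_{is}>yC_{is}$. By (6),
$$yC_{is}\le\varepsilon p_{is}.\tag{9}$$

An option that starts before $a$ contributes at most $C_{ia}$ to the variation on $[a,b]$. One that starts at $s\in[a,b]$ contributes at most $2C_{is}$, and one that starts later contributes nothing. Hence
$$\operatorname{var}_{[a,b]}(Y_1)\le\frac{(\gamma+2\varepsilon)P}{y}\le\frac Py.$$
With (8), this is the hypothesis of Lemma 2.

Now take an option $o=(i,s)\in Y_1$ with $c_i\in[a,b]$. Then $w_0(o)\le yC_{ic_i}$.

- If $s<a$, this is at most $yC_{ia}$. By (8), these options together contribute at most $y\,\eta(a)\le\gamma P$.
- If $s\ge a$, then $a\le s<c_i\le b$, and (9) gives $w_0(o)\le yC_{is}\le\varepsilon p(o)$.

Summing over the phases of finite price yields at most $\Lambda\gamma P+\varepsilon p(Y_1[U'])$, and $\Lambda\gamma=\delta$.

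Finally, suppose that a phase of infinite price begins at $a$. Every $(i,s)\in Y_1$ then has $C_{ia}=0$. For $s<a$ this holds because $\eta(a)=0$. For $s\ge a$ it holds because $C_{ia}>0$ would imply $c_i\le a\le s$. So the load of $Y_1$ vanishes on this phase. If $c_i$ lies in this phase, then $w_0(o)\le\infty\cdot0=0$, so nothing is added to $w_0(Y_1)$. □

### 3.3. The recursive algorithm

A *subproblem* consists of an interval $U$ of dates, a plan graph for these dates, a set $O$ of admissible options, and a list of *side constraints* $w(X)\le\beta$. Their weights are nonnegative integers, and their budgets are integers in $[0,\bar\beta]$.

A *solution* is a selection $X\subseteq O$ together with a plan, such that the side constraints hold and the capacities are respected at the dates of $U$. Options in $O$ may start after $U$. They earn their full profit and are restricted by the side constraints.

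If $U=\{t\}$, we solve the subproblem exactly by dynamic programming over the assets. For every total profit and every vector of total side weights within the budgets, we compute the smallest possible load at $t$. Then we try every arc.

Otherwise we divide $U$ into a first half $U_1$ and a second half $U_2$. A *guess* consists of:

- (a) a node $v$ in the layer between $U_1$ and $U_2$;
- (b) a selection $G\subseteq O$ of at most $D/\delta$ options;
- (c) a price function on $U_2$ with at most $\Lambda$ finite values, all in $(\gamma/(QW),\kappa m^2]$, and a budget $\beta_0$;
- (d) a partition of $U_2$ into at most $D$ intervals $J$, each with a power of two $\tau_J\in(\delta/(4m),W]$ and a budget $\beta_J$;
- (e) for each side constraint $w(X)\le\beta$, two budgets with $w(G)+\beta^{(1)}+\beta^{(2)}\le\beta$.

Given a guess, we remove from $O$ all options of the assets in $G$ and lower all capacities at date $t$ by $\ell_G(t)$. We then form two subproblems.

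The *first subproblem* has the dates $U_1$, the sink $v$ and the early options of $O$. It inherits the side constraints with budgets $\beta^{(1)}$, and it receives the new side constraints
$$w_0(X)\le\beta_0,\qquad w_{J,\tau_J}(X)\le\beta_J\quad\forall\, J.\tag{10}$$

The *second subproblem* has the dates $U_2$, the source $v$ and the late options of $O$. It inherits the side constraints with budgets $\beta^{(2)}$. Its capacities on each interval $J$ are lowered by a further $\tau_J\beta_J$.

Arcs whose capacity becomes negative are deleted. Figure 1 states the algorithm.

```
Algorithm ABS-Split:
  if U is a single date, solve the subproblem exactly and stop.
  for every guess (a)-(e)
      apply ABS-Split to the first subproblem, obtaining (X1, π1).
      apply ABS-Split to the second subproblem, obtaining (X2, π2).
      if both calls succeed
          delete from X2 every option whose asset occurs in X1.
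          record G ∪ X1 ∪ X2 with the plan π1 followed by π2.
  return the recorded pair of largest value; fail if there is none.
```
*Figure 1.* Recursive algorithm for (ABS-P).

Every recorded pair is a solution. The side constraints hold by (e). On $U_1$ the late options have no load. On an interval $J\subseteq U_2$, (7) and (10) bound the load of $X_1$ by $\tau_J\beta_J$, which is the amount withheld from the second subproblem. Moreover, the deletion from $X_2$ costs at most $w_0(X_1)\le\beta_0$.

**Lemma 5.** *Let $(X,\pi)$ be a solution of a subproblem with $|U|\le2^d$, where $0\le d\le\Lambda$. Then* ABS-Split *returns a solution of value at least*
$$(1-3d\delta)\,p(X)-\varepsilon\,p(X[U])+r(\pi).$$

**Proof:** We use induction on $d$. A single date is solved exactly, so let $|U|\ge2$. Delete the options of zero profit from $X$ and put $P=p(X)\le\kappa m^2$. We exhibit a good guess.

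Let $v$ be the node of $\pi$ between the two halves. It divides $\pi$ into $\pi_1$ and $\pi_2$. Let $G$ consist of the $D/\delta$ most profitable options of $X$, or of all of them if there are fewer. Every option of $Y=X\setminus G$ has profit at most $\delta P/D$. Take the price function of Lemma 4 for $Y$, $P$ and $U'=U_2$. It divides $Y$ into the early options $Y_1$ and the late options $Y_2$.

Apply Lemma 2 to $Y_1$ on every phase of finite price. Use the phase of infinite price, if there is one, as one more interval with unit 1. The weight of $Y_1$ on that interval is zero. This gives at most $D$ intervals.

Apply Lemma 3 to $Y_1$ and the weights $w_{J,\tau_J}$, and call the result $Y_1'$. Put $\beta_J=w_{J,\tau_J}(Y_1')$ and $\beta_0=w_0(Y_1')$. These budgets are at most $\bar\beta$, and
$$p(Y_1')\ge p(Y_1)-2\delta P,\qquad\tau_J\beta_J\le\ell_{Y_1}(t)\quad\forall\, t\in J.\tag{11}$$
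In (e) take $\beta^{(1)}=w(Y_1')$ and $\beta^{(2)}=w(Y_2)$.

By construction $(Y_1',\pi_1)$ solves the first subproblem. By (11), $(Y_2,\pi_2)$ solves the second. Put $\alpha=1-3(d-1)\delta$, which lies in $[0,1]$. By induction, the pair recorded for this guess has value at least
$$p(G)+\alpha\big(p(Y_1')+p(Y_2)\big)-\varepsilon p(Y_1[U_1])-\varepsilon p(Y_2[U_2])-\beta_0+r(\pi).$$
By (11), the first two terms sum to at least $(\alpha-2\delta)P$. By Lemma 4, $\beta_0\le\delta P+\varepsilon p(Y_1[U_2])$. The sets $Y_1[U_1]$, $Y_2[U_2]$ and $Y_1[U_2]$ are disjoint subsets of $X[U]$. The value is therefore at least $(\alpha-3\delta)P-\varepsilon p(X[U])+r(\pi)$, as claimed. □

The last step explains why the loss $\varepsilon$ does not accumulate over the recursion. An option pays it when it is sent to the first half although it starts in the second. From then on it starts outside the current interval, and it never pays again.

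**Theorem 6.** *For every fixed $\varepsilon>0$ and every instance of (ABS-P) that has a plan, one can compute in time $L^{O(\log^6(m+T+W))}$ a feasible pair whose value is at least*
$$(1-\varepsilon)\,p(X^*)+r(\pi^*)$$
*for every feasible pair $(X^*,\pi^*)$.*

**Proof:** For every choice of $\hat p$ and $\sigma$, run ABS-Split on $\mathcal T$ with all admissible options and no side constraints. Also form the empty selection with a plan of largest reward, which settles the case $p(X^*)=0$. Return the best of these pairs under the original objective.

For the right $\hat p$ and $\sigma$, the preprocessing retains a fraction $(1-\varepsilon)^2$ of $p(X^*)$. Lemma 5 with $d=\Lambda$ retains a fraction $1-4\varepsilon$ of the rest. The reward is not reduced. We obtain at least $(1-6\varepsilon)p(X^*)+r(\pi^*)$, and it remains to rescale $\varepsilon$.

The recursion has depth at most $\Lambda$, and each level adds at most $D+1$ side constraints. Every subproblem thus has $O(\Lambda^5)$ of them. A guess has $O(\Lambda^5)$ components, each with $L^{O(1)}$ possible values. The dynamic program for a single date takes time $L^{O(\Lambda^5)}$. The total time is $L^{O(\Lambda^6)}$. □

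In the experiments of [14], optimal selections covered on average about 80% of the area of the loan. This led to the proposal of designing the loan to fit the assets. Theorem 6 applies to that problem.

Let a denomination $u>0$ and positive integers $K$, $q$ and $A$ be given. Call a loan *eligible* if $B_t=ub_t$ with integers $K\ge b_0\ge\dots\ge b_T\ge0$ that take at most $q$ distinct positive values and satisfy $\sum_tb_t\ge A$. Such a loan has at most $q$ tranches and a prescribed minimum volume.

**Corollary 7.** *For every fixed $\varepsilon>0$, the ratio $p(X)/\sum_tB_t$ can be maximized over all eligible loans and all selections feasible for them, within a factor $1-\varepsilon$, in time $(L+K)^{O(\log^6(m+T+W))}$.*

**Proof:** Try every value of $\sum_tb_t$ between $A$ and $K(T+1)$. The eligible loans with this sum are the plans of a graph of size polynomial in $K$ and $T$. Its nodes record the date, the current level, the number of positive levels used and the partial sum. Apply Theorem 6 with zero rewards. □

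### 3.4. Assets of widely different size

We return to (ABS) with its original profits, normalized as in (5). Let $n_i$ be the first date with $C_{it}=0$, or $T+1$ if there is none. If $n_i\le T$, asset $i$ can earn $p_{in_i}$ without causing any load. We credit this amount in advance, subtract it from the earlier profits of $i$, and discard the options with $s\ge n_i$. A ratio achieved after this change is also achieved before it.

Every option $(i,s)$ now has a nonempty *life* $[s,n_i-1]$, on which it is *alive*. All options of one asset are alive at the date $n_i-1$.

Let $\rho=2mR$, and put asset $i$ in class $\lfloor\log_\rho C_{i0}\rfloor$. Delete the classes in one residue class modulo $\kappa$. We try all residues, and one of them loses at most an $\varepsilon$-fraction of the optimum. Each run of $\kappa-1$ remaining classes forms a *group*. Number the nonempty groups $1,\dots,\bar g$ by increasing size of their assets. Let $E_g$ be the sum of $C_{i0}$ over the groups below $g$, so that $E_1=0$.

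The groups have two properties.

- Within one group, the parameter $W$ is at most $mR\rho^{\kappa-1}\le\rho^\kappa$.
- Every positive principal in group $g$ exceeds $E_g$. Indeed, if $i$ is in a higher group than $j$ and $C_{it}>0$, then $C_{it}\ge C_{i0}/R>2mC_{j0}$.

Put $k=\lceil\kappa\ln(4(T+1))\rceil$.

**Lemma 8.** *Let $X$ be a feasible selection of the remaining assets. There are $X'\subseteq X$ with $p(X')\ge(1-2\varepsilon)p(X)$ and a function $h:\mathcal T\to\{1,\dots,\bar g\}$ such that at every date $t$:*

1. $\ell_{X'}(t)\le B_t-E_{h(t)}$;
2. *fewer than $k$ options of $X'$ from groups above $h(t)$ are alive.*

**Proof:** Put each option of $X$ into a set $Z$ independently with probability $\varepsilon$. For each date, list the options of $X$ alive at that date by decreasing group. If a list has at least $k$ entries, $Z$ misses its first $k$ entries with probability at most $e^{-\varepsilon k}\le1/(4(T+1))$. By Markov's inequality, $p(Z)>2\varepsilon p(X)$ has probability at most $1/2$. Hence some $Z$ avoids all these events.

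Let $X'=X\setminus Z$. Let $h(t)$ be the highest group of an option of $Z$ alive at $t$, or 1 if there is none. Property 2 follows from the choice of $Z$. Property 1 is trivial if $h(t)=1$. Otherwise, removing the option that defines $h(t)$ frees more than $E_{h(t)}$ at date $t$. □

Consider triples $(g,I,F)$, where $g$ is a group, $I$ is an interval of dates, and $F$ is a selection of at most $2k$ options from groups $\ge g$. A *completion* of the triple is a selection $Y$ of options from groups $\ge g$, with lives inside $I$ and no asset in common with $F$, such that
$$\ell_{F\cup Y}(t)\le B_t-E_g\qquad\forall\, t\in I.\tag{12}$$

We process the groups in decreasing order and store at most one completion for each triple. For a given triple, the higher groups are represented by a plan graph, and group $g$ is handled by Theorem 6.

Fix $(g,I,F)$. Call an option *high* if its group exceeds $g$, its life lies inside $I$, and its asset does not occur in $F$. The plan graph has nodes $(a,N)$, where $a\in I\cup\{\max I+1\}$ and $N$ is a selection of at most $2k$ high options that start before $a$ and are alive at $a$. The source is $(\min I,\emptyset)$ and the sink is $(\max I+1,\emptyset)$.

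A *step* from $(a,N)$ chooses an interval $J=[a,b]\subseteq I$ and a selection $N^+\supseteq N$ of at most $2k$ high options, whose new members start in $J$. It leads to $(b+1,N')$, where $N'$ consists of the members of $N^+$ alive at $b+1$. There are two kinds of steps.

- An *open step* has $a=b$. It is one arc with capacity $B_a-E_g-\ell_{F\cup N^+}(a)$ and reward $p(N^+\setminus N)$. It exists if this capacity is nonnegative.
- For a *closed step*, let $F'$ consist of the options of $F\cup N^+$ from groups above $g$ whose life meets $J$. The step exists if a completion $Y'$ is stored for $(g+1,J,F')$. It is a separate path of $|J|$ arcs of infinite capacity, with total reward $p(N^+\setminus N)+p(Y')$.

```
Algorithm ABS-Groups:
  for every group g, from the highest to the lowest
      for every triple (g, I, F) whose plan graph has a plan
          apply Theorem 6 to this graph and to those assets of group g
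              that do not occur in F and are last alive at a date of I.
          store the union of the resulting selection and of all
              sets N+ and Y' along the resulting plan.
  return the completion stored for (1, {0,...,T}, ∅).
```
*Figure 2.* Algorithm for (ABS) with arbitrary asset sizes. In each call of Theorem 6, the discarded options have profit zero and are dropped from the output.

**Theorem 9.** *For every fixed $\varepsilon>0$, a feasible solution of (ABS) with at least $1-\varepsilon$ times the optimal profit can be computed deterministically in time $L^{O(\log^7(m+T+R))}$. This holds for arbitrary nonincreasing schedules, nonnegative profits and loan profiles.*

**Proof:** We first show that every stored set $Y$ is a completion. Lives are intervals. Therefore, if an option belongs to some set $N^+$ along the plan, it belongs to the set $N^+$ of every step whose interval meets its life.

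Two options of the same asset $i$ from a group above $g$ are both alive at $n_i-1$. If both were in $F\cup Y$, both would lie in $F\cup N^+$ or in $F'\cup Y'$, according as the step containing that date is open or closed. These sets are selections, so this is impossible. For the same reason no option of a set $Y'$ lies in $F$. Within group $g$ the assets are distinct by construction. Hence $Y$ is a selection with no asset in common with $F$.

At an open step, (12) is the capacity constraint of the arc. At a date $t$ of a closed step, the groups above $g$ have load at most $B_t-E_{g+1}$, and group $g$ has load at most $E_{g+1}-E_g$. So (12) holds there too. In particular the output is feasible.

For the profit, apply Lemma 8 to an optimal selection of the remaining assets. Call $(g,I,F)$ *relevant* if

- $I$ is a maximal interval on which $h\ge g$, and
- $F$ consists of the options of $X'$ from groups $\ge g$ whose life meets $I$ without lying inside it.

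Each such option is alive at one of the two dates adjacent to $I$, where $h<g$. So $|F|\le2k$ holds automatically. Let $X'(g,I)$ be the set of options of $X'$ from groups $\ge g$ with lives inside $I$. By Lemma 8 it is a completion. We claim that for every relevant triple a completion of profit at least $(1-\varepsilon)p(X'(g,I))$ is stored.

We use downward induction on $g$. Divide $I$ into the single dates with $h=g$, which will be open steps, and the maximal intervals with $h>g$, which will be closed steps. For $g=\bar g$ there are no closed steps. Let $\mathcal N$ be the set of options of $X'(g,I)$ from groups above $g$ whose life does not lie inside one closed interval. For a step with interval $J$, let $N^+$ consist of the members of $\mathcal N$ whose life meets $J$.

At an open step, Lemma 8 gives $|N^+|<k$ and shows that the capacity is at least the load of the group-$g$ options of $X'(g,I)$. At a closed step, $F'$ consists exactly of the options of $X'$ from groups above $g$ whose life meets $J$ without lying inside it. Thus $(g+1,J,F')$ is relevant, $|N^+|\le|F'|\le2k$, and the step exists by induction.

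These steps form a plan with reward at least
$$p(\mathcal N)+(1-\varepsilon)\sum_{J\text{ closed}}p(X'(g+1,J)).$$
The group-$g$ options of $X'(g,I)$ are feasible for this plan. Theorem 6 loses a factor $1-\varepsilon$ on their profit and nothing on the reward. This proves the claim.

The triple $(1,\mathcal T,\emptyset)$ is relevant. For the right residue, the output therefore has at least $(1-\varepsilon)^2(1-2\varepsilon)\ge1-4\varepsilon$ times the optimal profit. We rescale $\varepsilon$.

The number of triples and the size of each plan graph are $L^{O(k)}$, with $k=O(\log(T+2))$. Each call of Theorem 6 has input length $L^{O(k)}$ and $W\le(2mR)^\kappa$. This gives the running time. □

By Observation 1, Theorem 9 is a quasi-polynomial approximation scheme for all contracts with polynomially many nondecreasing principal installments, whatever their sizes and interest rates.

## 4. Limits of approximation

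Both lower bounds hold for the area objective. They use the following way of making the columns of a packing problem monotone.

**Lemma 10.** *Consider packing constraints on $m$ binary variables, with rows arranged in $z$ consecutive blocks. Suppose that:*

- *the coefficients are integers in $[0,A]$, and the right-hand sides are integers in $[1,A]$;*
- *within each block, every column is nonincreasing and the right-hand sides are strictly decreasing;*
- *no feasible set has more than $e$ elements, where $e\ge1$.*

*Then there is a system with the same number of rows and the same feasible sets in which both monotonicity properties hold across all rows. All its numbers are positive integers below $V=((e+1)(A+1))^z$.*

**Proof:** Replace each coefficient $a$ by $(e+1)a+1$ and each right-hand side $b$ by $(e+1)b+e$. A feasible set stays feasible because it has at most $e$ elements. A violated row stays violated, since its left-hand side is now at least $(e+1)(b+1)$.

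All numbers now lie in $[1,\Theta)$, where $\Theta=(e+1)(A+1)$. Multiply block $j$ by $\Theta^{z-j}$ for $j=1,\dots,z$. □

The first bound adapts the usual reduction from independent set to packing problems (cf. [5]). It is NP-hard to approximate the largest independent set in a graph with $m$ vertices within a factor $m^{1-\zeta}$, for every $\zeta>0$ [18].

**Theorem 11.** *If the range $R$ is unrestricted, it is NP-hard to approximate (ABS) with the area objective within any constant ratio $\theta>0$.*

**Proof:** Take a graph with $m$ vertices, $z$ edges and independence number $\alpha$. Use one block for each edge $\{i,j\}$, consisting of the row $x_i+x_j\le1$. Apply Lemma 10 with $A=1$ and $e=m$. The resulting rows give the principals and capacities at the dates $1,\dots,z$. At date 0 let every asset have principal $H=2mzV$, and put $B_0=mH$. All numbers have polynomial length.

Transferring a maximum independent set at date 0 earns at least $\alpha H$. In any feasible selection, the assets transferred at date 0 form an independent set, and the area covered after date 0 is at most $mzV=H/2$. A $\theta$-approximation thus yields an independent set of size at least $\theta\alpha-1/2$. □

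Hence the dependence on $R$ cannot be removed from Theorem 9 unless every problem in NP can be solved in quasi-polynomial time.

For the second bound, consider constraint satisfaction problems with $k$ variables over an alphabet $\Sigma$. Each constraint concerns two variables, and each pair of variables has at most one constraint. The *Parameterized Inapproximability Hypothesis* (PIH) goes back to [13]. We use it in the following form.

> For every $\zeta\in(0,1)$ and every computable function $\varphi$, no algorithm running in time $\varphi(k)|\Sigma|^{O(1)}$ distinguishes satisfiable instances from those in which at most a $\zeta$-fraction of the constraints can be satisfied.

Assuming this for one $\zeta$ is equivalent to assuming it for all (see Hypothesis 1.1 and footnote 2 in [11]). PIH was derived from the Exponential Time Hypothesis in [11]. Since refutations of the latter have been announced (see footnote 1 in [4]), we assume PIH itself.

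**Theorem 12.** *Assuming PIH, (ABS) has no polynomial-time algorithm with a constant ratio $\theta>0$. This holds even for the area objective, the Italian loan $B_t=T+1-t$, and integer principals with $C_{it}\le B_t$ for all $i$ and $t$. In particular it holds for $R\le T+1$.*

**Proof:** Take a constraint satisfaction instance with $|\Sigma|\ge2$ and $e\le k^2$ constraints. We may assume $e>1/\theta$, since otherwise enumeration solves it in polynomial time.

Create one item for each constraint and each satisfying assignment of its two variables. There are $m\le e|\Sigma|^2$ items. Let $\nu=\lceil\log_2|\Sigma|\rceil$. Encode each letter as a vector $\xi\in\{0,1\}^{2\nu}$, consisting of its binary representation followed by the complement of that representation.

For each constraint, a block of one row allows at most one of its items. For every two constraints $c,c'$ with a common variable, we add a block of rows $j=1,\dots,2\nu$. Let $\xi(i)$ encode the letter that item $i$ gives to the common variable. Row $j$ is
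$$\sum_{i\text{ of }c}\big(2\nu-j+\xi_j(i)\big)x_i+\sum_{i\text{ of }c'}\big(2\nu-j+1-\xi_j(i)\big)x_i\le2(2\nu-j)+1.$$
Every column of this block is nonincreasing, and a single item satisfies all its rows. An item $i$ of $c$ and an item $i'$ of $c'$ satisfy them together exactly if $\xi(i)\le\xi(i')$ in every coordinate. Because the encoding includes the complement, this means $\xi(i)=\xi(i')$.

The largest size of a feasible set is therefore the largest number of constraints that can be satisfied at once. Apply Lemma 10 with $A=4\nu$ and $z\le e^2$. Denote the resulting coefficients by $a_{ji}$ and the right-hand sides by $b_1>\dots>b_u$.

Put $H=2mV$, $b_0=mH$ and $T+1=2mH-1$. With $B_t=T+1-t$, define
$$C_{it}=\begin{cases}H&\text{if }B_t\ge b_0,\\ a_{ji}&\text{if }b_j\le B_t<b_{j-1},\\ 0&\text{if }B_t<b_u.\end{cases}$$
These schedules are nonincreasing, and the first case holds on the first $mH$ dates.

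Every feasible set of items, and in particular every single item, can be transferred at date 0. Each member then earns at least $mH^2$. Conversely, the assets that a feasible selection transfers during the first $mH$ dates satisfy row $j$, by the constraint at the date with $B_t=b_j$. So they form a feasible set. The area covered after those dates is at most $mH\cdot mV=mH^2/2$.

Measure profits in units of $mH^2$. If the instance is satisfiable, a $\theta$-approximation earns at least $\theta e$. If at most a $\theta/2$-fraction of the constraints can be satisfied, every selection earns at most $\theta e/2+1/2<\theta e$. The algorithm would distinguish the two cases.

Finally, $V\le((e+1)(4\nu+1))^{e^2}\le\varphi(k)2^\nu$ for a computable $\varphi$, because $\nu^x\le x!\,2^x\,2^\nu$ for every positive integer $x$. Since $2^\nu\le2|\Sigma|$, the instance of (ABS) has size polynomial in $\varphi(k)$, $k$ and $|\Sigma|$. A polynomial-time $\theta$-approximation would contradict PIH. □

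## 5. Conclusion and future research

For nonincreasing schedules of polynomial range, the asset selection problem can be approximated arbitrarily well in quasi-polynomial time. Under PIH it cannot be approximated within any constant ratio in polynomial time. For unrestricted range every constant ratio is NP-hard. Thus the existence of a quasi-polynomial scheme requires no particular amortization rule. It suffices that principals do not increase and that their range is bounded.

The algorithms are of theoretical interest. The constant in their exponent grows like $(1/\varepsilon)^{O(1/\varepsilon)}$, and we have not tried to minimize the power of the logarithm. Determining the right power is a natural next question.

Theorem 12 uses irregular schedules, so it does not exclude a polynomial scheme for a particular rule with arbitrary profits and loan profile. Also, our model covers prepayments only if they are known in advance. Random prepayments, to which later selections may react, remain to be studied.
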